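\documentclass[a4paper,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage[onehalfspacing,nodisplayskipstretch]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Rev}{\text{\normalfont\textsc{Rev}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{Existence of Optimal Bayesian Auctions with Ex Post Participation and
No Subsidies Is Independent of ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Bayesian incentive compatible auctions, possibly randomized, that
never pay a buyer and never charge him more than the reported value of what he
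gets. We prove that a revenue-maximizing auction exists for every joint
distribution of valuations with finite expectation if and only if a medial
limit exists. Hence the ZFC axioms, if consistent, neither prove nor refute
this existence statement. The same holds for one explicit bounded distribution
with one good and two correlated buyers, for which no Borel auction is optimal.
\end{abstract}

\section{Introduction}

A seller has one or more goods to sell to several buyers. Each buyer knows his
own valuation, and the seller knows the joint distribution of the valuations.
For one good and independent buyers, the revenue-maximizing auction was found by
\cite{Mye81}. When the buyers are correlated, side bets often let the seller
take all, or nearly all, of the surplus \cite{CM88, MR92}. Such bets are ruled
out by two customary requirements: no buyer is charged more than the reported
value of what he gets, and no buyer is paid. Under these requirements, is there
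an optimal auction?

For a single buyer, Hart and Nisan \cite{HN26} show that the answer is yes
whenever the valuation has finite expectation. The only thing that can go wrong
there is that revenue escapes to ever higher prices. For several buyers,
\cite{KSTZ22} prove existence when the buyers are additive, independent, and
identically distributed, with a density on a cube, and \cite{KRS17} give
sufficient conditions for existence in general principal--agent problems with
one or several agents. One would expect finite expectation to suffice for any
number of buyers and any correlation. After all, the objective and the
constraints are linear, the allocations are bounded, and the payments are
dominated by an integrable function.

We show that this statement can be \emph{neither proved nor refuted} from the
usual axioms of set theory (ZFC), provided that these are consistent. This is so
already for one good, two buyers, and a single explicit distribution with
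bounded values.

The reason lies in the step on which the proof of \cite{HN26} turns: passing to
the limit of a sequence of better and better mechanisms. With one buyer it is
enough to take the limit of the buyer's payoff functions. With correlated
buyers, different types evaluate the same report by different beliefs about the
other buyers, and there may be a continuum of mutually singular beliefs. One
would like a notion of limit that applies to every bounded sequence and commutes
with all these expectations at once. Such an operation is known as a
\emph{medial limit} (see Section \ref{s:medial}), and its existence is
independent of ZFC. It is not hard to see that a medial limit yields optimal
auctions. Our main result is the converse: \emph{from an optimal auction one can
build a medial limit}.

To state the results, let there be $n$ buyers, each with a valuation
$x_i\in\R_+^k$. The set of possible allocations is a compact convex set
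$\Gamma\subset(\R_+^k)^n$ that contains $\zero$, and the allocation
$g=(g_1,\dots,g_n)$ is worth $g_i\cdot x_i$ to buyer $i$. For $k$ goods and
additive buyers, $\Gamma=\{g\ge\zero:\sum_i g_i\le(1,\dots,1)\}$; this is the set
we use, with $k=1$, when we speak of one good. Randomized auctions for
unit-demand or combinatorial buyers fit as well.

A \emph{mechanism} $\mu=(q,s)$ assigns to every profile of reports $x$ an
allocation $q(x)\in\Gamma$ and payments $s(x)\in\R^n$. We require it to be
\emph{ex post individually rational} (\emph{IR}) and to make \emph{no positive
transfers} (\emph{NPT}), i.e.,
\begin{equation}
0\le s_i(x)\le q_i(x)\cdot x_i \label{eq:ir}
\end{equation}
for every $i$ and every profile $x$. Given a \emph{random valuation}
$X=(X_1,\dots,X_n)$, we also require it to be \emph{Bayesian incentive
compatible} (\emph{BIC}), i.e., truthful reporting is a Bayesian equilibrium. Of
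measurability we ask only what is needed for the buyers' expected payoffs to be
defined (see Section \ref{s:mech}). A mechanism is \emph{optimal} for $X$ if it
maximizes the expected total payment among all BIC, IR, and NPT mechanisms.

\begin{theorem}
\label{th:main}There is a bounded random valuation $X^*$, with one good and two
buyers, such that the following statements about BIC, IR, and NPT mechanisms are
equivalent:

\begin{enumerate}
\item[(a)] For all $n$ and $k$, every compact convex set of allocations $\Gamma$
containing $\zero$, and every random valuation $X$ with finite expectation,
there is an optimal mechanism.

\item[(b)] There is an optimal mechanism for $X^*$.

\item[(c)] There is a medial limit.
\end{enumerate}

\noindent Moreover, Borel mechanisms come arbitrarily close to the optimal
revenue from $X^*$, but none of them attains it.
\end{theorem}

The theorem is proved in ZFC, and $X^*$ is given explicitly. Combining it with
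the known results on medial limits gives:

\begin{corollary}
\label{c:zfc}Statements (a) and (b) hold under the Continuum Hypothesis. If ZFC
is consistent, then each of them is independent of ZFC.
\end{corollary}

Thus the extension of the Hart--Nisan theorem to these auctions is false if
mechanisms must be Borel, and is undecidable if they need only have well-defined
payoffs. The distribution $X^*$ is singular, and a buyer who lies may be made to
buy at a loss. The next result shows that both features are needed. Call a
mechanism \emph{veto incentive compatible} if lying is unprofitable even for a
buyer who may afterwards turn down the lottery and the price that he is offered
(cf.\ \cite{For99, CJ09}).

\begin{theorem}
\label{th:zfc}Let $\Gamma$ be compact and convex with $\zero\in\Gamma$, and let
$X$ have finite expectation. The following hold in ZFC.

\begin{enumerate}
\item[(i)] If the distribution of $X$ is absolutely continuous with respect to
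the product of the distributions of $X_1,\dots,X_n$, then there is an optimal
mechanism that is Borel.

\item[(ii)] Whatever the correlation, some Borel mechanism maximizes revenue in
the class of veto incentive compatible, IR, and NPT mechanisms.
\end{enumerate}
\end{theorem}

The condition in (i) is that of \cite{MW85}. It covers independent buyers,
discrete distributions, and all distributions with a joint density. Theorem
\ref{th:zfc} is proved in the Appendix by passing to convex combinations, a
familiar method in this literature (see, e.g., \cite{Bal96}); we include it to
delimit Theorem \ref{th:main}, and claim no novelty for the method.

Medial limits have been used to obtain optimal strategies under undominated
families of measures in mathematical finance \cite{Nut14, BCK19}, and our proof
that (c) implies (a) follows that idea. That singular information can destroy
measurable solutions is known from Bayesian games without measurable equilibria
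\cite{Sim03} or approximate equilibria \cite{Hel14}. Here, in contrast, the
problem is linear and has arbitrarily good Borel solutions. For an independence
result in learning theory, obtained by different means, see \cite{BHMSY19}. We
know of no earlier one for the existence of optimal auctions.

\section{The Model\label{s:model}}

Fix $n$, $k$, and a compact convex set $\Gamma\subset(\R_+^k)^n$ with
$\zero\in\Gamma$, and put $\gamma:=\max_{g\in\Gamma}\Vert g\Vert$. Let $X$ be a
random valuation with $\E[\Vert X\Vert]<\infty$. The allocation $\zero$ with no
payments is the \emph{null outcome}. We write $\N=\{1,2,\dots\}$.

For a Borel probability measure $Q$, a function is \emph{$Q$-measurable} if it
is measurable for the completion of $Q$, i.e., if it agrees with a Borel function
outside a Borel $Q$-null set. It is \emph{universally measurable} if this holds
for every $Q$. Fubini's theorem, for products and for conditional distributions,
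applies to $Q$-measurable functions, with almost every section being measurable.
All probability spaces are taken to be complete.

\subsection{Mechanisms\label{s:mech}}

A \emph{deviation} of buyer $i$ is a random report $Z=\delta(X_i,\xi)$, where
$\delta:\R_+^k\times[0,1]\to\R_+^k$ is Borel and $\xi$ is uniform on $[0,1]$ and
independent of $X$. Truthful reporting is a special case. A \emph{mechanism} is a
pair of functions $q:(\R_+^k)^n\to\Gamma$ and $s:(\R_+^k)^n\to\R^n$ that are
$Q$-measurable whenever $Q$ is the distribution of the reports $(Z,X_{-i})$ under
a deviation of some buyer $i$. All Borel functions qualify, as do all
universally measurable ones.

A mechanism that satisfies (\ref{eq:ir}) is \emph{BIC} if
\begin{equation}
\E\left[q_i(Z,X_{-i})\cdot X_i-s_i(Z,X_{-i})\right]\le
\E\left[q_i(X)\cdot X_i-s_i(X)\right] \label{eq:bic}
\end{equation}
for every buyer $i$ and every deviation\footnote{The left-hand side is well
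defined, possibly $-\infty$, since the integrand is at most
$\gamma\Vert X_i\Vert$. Requiring incentive compatibility of every single type
does not change Theorem \ref{th:main}; see Section \ref{s:variants}.} $Z$. Let
$\M_\Gamma(X)$ denote the set of BIC, IR, and NPT mechanisms. It is a convex set.

\subsection{Revenue}

The revenue of $\mu=(q,s)$ is $R(\mu;X):=\E[\sum_i s_i(X)]$, and
\[
\Rev_\Gamma(X):=\sup\{R(\mu;X):\mu\in\M_\Gamma(X)\}.
\]
By (\ref{eq:ir}) we have
\begin{equation}
0\le\sum_i s_i(x)\le\gamma\Vert x\Vert \label{eq:dom}
\end{equation}
for every $x$, and so the supremum is finite. In the case of one good we drop the
subscript $\Gamma$.

\subsection{Interim Payoff Functions}

Fix conditional distributions $P(\cdot\mid x_i)$ of $X_{-i}$ given $X_i=x_i$,
the \emph{beliefs} of buyer $i$. The \emph{interim payoff} of type $x_i$ from the
report $z$ is
\[
V_i(x_i,z):=\int\left[q_i(z,x_{-i})\cdot x_i-s_i(z,x_{-i})\right]
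P(dx_{-i}\mid x_i).
\]
Under (\ref{eq:ir}) the integrand is bounded in absolute value by
$\gamma(\Vert x_i\Vert+\Vert z\Vert)$, and $V_i(x_i,x_i)\ge0$.

\begin{proposition}
\label{p:interim}A mechanism that satisfies (\ref{eq:ir}) is BIC if and only if,
for every buyer $i$ and every deviation $Z$, we have
$V_i(X_i,Z)\le V_i(X_i,X_i)$ almost surely.
\end{proposition}

\begin{proof}
By Fubini's theorem the two sides are defined almost surely, and their
expectations are the two sides of (\ref{eq:bic}). This gives sufficiency. If the
inequality fails with positive probability, then it fails on a Borel set of
pairs $(x_i,\xi)$ of positive probability. Reporting $Z$ on this set and the
truth elsewhere violates (\ref{eq:bic}).
\end{proof}

\subsection{Medial Limits\label{s:medial}}

A \emph{medial limit} is a linear functional $L$ on the space of bounded real
sequences $p=(p_j)_{j\in\N}$ such that:

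\begin{enumerate}
\item[(L1)] $\liminf_j p_j\le L(p)\le\limsup_j p_j$ for every $p$.

\item[(L2)] For every Borel probability measure $\eta$ on $[0,1]^\N$, the
restriction of $L$ to $[0,1]^\N$ is $\eta$-measurable, and
$\int L(p)\,\eta(dp)=L\left(\int p\,\eta(dp)\right)$, where the last integral is
taken coordinatewise.
\end{enumerate}

By (L1), $L$ is monotone. By (L2) and rescaling, if $W_1,W_2,\dots$ are uniformly
bounded random variables, then $L((W_j)_j)$ is a random variable and
\begin{equation}
\E\left[L((W_j)_j)\right]=L\left((\E[W_j])_j\right). \label{eq:commute}
\end{equation}

We use two known results, and only for Corollary \ref{c:zfc}.

\begin{enumerate}
\item[(S1)] The Continuum Hypothesis implies that a medial limit exists. This is
due to Mokobodzki (see \cite{Mey73}) and to Christensen \cite{Chr74}.

\item[(S2)] If ZFC is consistent, then so is ZFC together with the following
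statement: there is no universally measurable, finitely additive probability on
the subsets of $\N$ that vanishes on singletons. Larson \cite{Lar09} derives this
statement from the Filter Dichotomy, whose consistency is due to \cite{BL89}.
\end{enumerate}

\noindent Here and below, subsets of $\N$ are identified with points of
$\{0,1\}^\N$.

\section{Proof\label{s:proof}}

We first show that a medial limit yields optimal mechanisms (Proposition
\ref{p:limit}). We then construct $X^*$ and find its optimal revenue (Proposition
\ref{p:rev}). Next we show that the allocation of an optimal mechanism satisfies
a family of linear identities (Proposition \ref{p:half}). Finally, we turn these
identities into a medial limit (Propositions \ref{p:F} and \ref{p:medial}).

\subsection{Limits of Mechanisms}

\begin{proposition}
\label{p:limit}If a medial limit exists, then there is $\mu\in\M_\Gamma(X)$ with
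$R(\mu;X)=\Rev_\Gamma(X)$.
\end{proposition}

\begin{proof}
Take $\mu^j=(q^j,s^j)$ in $\M_\Gamma(X)$ with $R(\mu^j;X)\to\Rev_\Gamma(X)$. Define
$\mu=(q,s)$ by applying $L$, at each $x$, to each coordinate of the bounded
sequence $(q^j(x),s^j(x))_j$. By (L1), $L$ preserves weak linear inequalities.
Therefore $q(x)\in\Gamma$ and (\ref{eq:ir}) holds. If all the $\mu^j$ are
$Q$-measurable then so is $\mu$ (apply (L2) on each bounded set of profiles), and
so $\mu$ is a mechanism.

Let $Z$ be a deviation of buyer $i$. For almost every value $(x_i,z)$ of
$(X_i,Z)$, the integrands that define $V_i^j(x_i,z)$ and $V_i^j(x_i,x_i)$ are
measurable for all $j$, and $V_i^j(x_i,z)\le V_i^j(x_i,x_i)$ for all $j$. These
integrands are bounded uniformly in $j$, and so (\ref{eq:commute}) gives
\[
V_i(x_i,z)=L\left((V_i^j(x_i,z))_j\right)\le
L\left((V_i^j(x_i,x_i))_j\right)=V_i(x_i,x_i).
\]
Thus $\mu$ is BIC.

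Finally, apply (\ref{eq:commute}) to the total payments on the event
$\Vert X\Vert\le m$. By (\ref{eq:dom}), the complementary event contributes at
most $\gamma\,\E[\Vert X\Vert\one_{\Vert X\Vert>m}]$ to each of the revenues, and
this tends to $0$ as $m\to\infty$. Hence
$R(\mu;X)=L((R(\mu^j;X))_j)=\Rev_\Gamma(X)$.
\end{proof}

\subsection{A Labeled Tree}

In the auction that we construct, certain bids of buyer 1 stand for branches $y$
of a tree, and certain bids of buyer 2 stand for sets $A$ of nodes. The seller
would like to sell whenever $y$ eventually stays inside $A$. Selling if and only
if the $j$-th node of $y$ lies in $A$ will be incentive compatible for each $j$,
and nearly optimal for large $j$. An optimal mechanism, however, will have to
assign a ``limit'' also to branches that enter and leave $A$ forever. These occur
with probability zero under truthful reporting, and the tree is designed so that
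a deviating buyer can nevertheless reach them.

For $j\ge1$, divide $[0,1)$ into $4^j$ equal half-open \emph{cells}, and let
$\mathcal{E}_j$ be the collection of all unions of exactly half of these cells.
Then $\mathcal{E}_1\subset\mathcal{E}_2\subset\cdots$, and every set in
$\mathcal{E}_j$ has length $1/2$. Since $\mathcal{E}_j$ is closed under
complements, every $\omega\in[0,1)$ lies in exactly half of its sets.

Consider the following rooted tree, whose nodes are labeled by subsets of
$[0,1)$. The root, at level $0$, has the label $\emptyset$. Each node at level
$j-1$ has $2^{j-1}|\mathcal{E}_j|$ children. Of these, $|\mathcal{E}_j|$ are
\emph{fresh}, and are labeled by the sets in $\mathcal{E}_j$, one each. The others
inherit the label of their parent. All the nodes at level $1$ are fresh, and so
every label at level $j\ge1$ belongs to $\mathcal{E}_j$.

Let $\mathcal{Y}$ be the set of infinite branches $y=(y_1,y_2,\dots)$, where $y_j$
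is the node at level $j$. A \emph{uniform} branch moves at each step to a
uniformly chosen child. We note two facts.

\begin{enumerate}
\item[(T1)] For all $E_1\in\mathcal{E}_1,E_2\in\mathcal{E}_2,\dots$ there is a
branch with these labels.

\item[(T2)] The labels along a uniform branch are almost surely eventually
constant. Indeed, its $j$-th node is fresh with probability $2^{1-j}$, which is
summable.
\end{enumerate}

Call a set $A$ of nodes \emph{regular} if it does not contain the root and, for
every $j\ge1$ and every node at level $j-1$, exactly a fraction $2^{-j}$ of its
children differ from it with regard to membership in $A$. Let $\mathcal{A}$ be the
collection of regular sets. For every $\omega\in[0,1)$ the set
\[
A_\omega:=\{\text{nodes whose label contains }\omega\}
\]
is regular, because the children that differ from their parent are exactly half
of the fresh ones.

The \emph{trace} of $(y,A)\in\mathcal{Y}\times\mathcal{A}$ is the sequence
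$\tau(y,A):=(\one_{y_j\in A})_{j}\in\{0,1\}^\N$. We say that $y$ \emph{ends in} $A$
if the trace is eventually $1$.

Let $G$ be the compact group of automorphisms of the rooted tree, with the labels
ignored. It acts on $\mathcal{Y}$ and on $\mathcal{A}$, and
$\tau(\sigma y,\sigma A)=\tau(y,A)$ for $\sigma\in G$. A \emph{random} $\sigma$ is
one drawn from the Haar probability measure $d\sigma$, which is invariant on both
sides. For every branch $y$, the branch $\sigma y$ is then uniform.

\begin{proposition}
\label{p:tree}(i) Two pairs in $\mathcal{Y}\times\mathcal{A}$ with the same trace
are mapped to one another by an element of $G$. Hence, for random $\sigma$, the
distribution $\pi_a$ of $(\sigma y,\sigma A)$ depends only on $a=\tau(y,A)$, and
the distribution $\lambda$ of $\sigma A$ is the same for all $A\in\mathcal{A}$.

(ii) For every branch $y$, the sets in which $y$ ends have $\lambda$-probability
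$1/2$.

(iii) Let $\lambda_y$ be $\lambda$ conditioned on these sets, and let $\rho$ be the
distribution of $(y,A)$ when $y$ is uniform and $A$ is drawn from $\lambda_y$. Then
$\rho$ is a mixture of the measures $\pi_a$, over the countably many $a$ that are
eventually $1$, and each of these has positive weight.
\end{proposition}

\begin{proof}
(i) Let $(y,A)$ and $(y',A')$ have the same trace. We define the automorphism
level by level, so that a node is in $A$ if and only if its image is in $A'$. By
regularity, the node then has as many children in $A$ as its image has in $A'$,
and so the children can be matched in the same way. Since the traces agree, we
may always match $y_j$ with $y'_j$. Every node has children both inside and
outside any given regular set, and so every trace occurs with every $A$. Thus $G$
is transitive on $\mathcal{A}$. The claims on $\pi_a$ and $\lambda$ follow from the
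invariance of the Haar measure.

(ii) and (iii). Fix $A^0\in\mathcal{A}$, and let $Y$ be a uniform branch. The
sequence $\tau(Y,A^0)$, preceded by a $0$, switches its value at step $j$ with
probability $2^{-j}$, independently across steps. It is therefore almost surely
eventually constant, and each eventually constant sequence has positive
probability. Its limit is $1$ with probability $1/2$, because the first switch is
a fair coin.

Let $\sigma$ be random and independent of $Y$. Then $\sigma Y$ and $\sigma A^0$ are
independent, the first being uniform and the second having distribution
$\lambda$. Their joint distribution is also
$\sum_a\mathbb{P}[\tau(Y,A^0)=a]\,\pi_a$. Thus the probability in (ii) averages to
$1/2$ over $y$. It does not depend on $y$, since $\lambda$ is invariant and $G$ is
transitive on $\mathcal{Y}$; this proves (ii). It follows that $\rho$ is this joint
distribution conditioned on the trace being eventually $1$, which proves (iii).
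\end{proof}

\subsection{The Random Valuation}

There are one good and two buyers. The type of buyer 1 is drawn as follows.

\begin{itemize}
\item With probability $99/100$ he is the \emph{base type}, with value $2$.

\item With probability $1/300$ he is a \emph{low tester} $(\sigma,-)$, where
$\sigma\in G$ is random. His value is in $[25,26]$.

\item With probability $1/300$ he is a \emph{branch type} $y$, where
$y\in\mathcal{Y}$ is uniform. His value $v(y)$ is in $[27,28]$.

\item With probability $1/300$ he is a \emph{high tester} $(\sigma,+)$, where
$\sigma\in G$ is random. His value is in $[54,55]$.
\end{itemize}

\noindent The type of buyer 2, which we call the \emph{signal}, is one of two
symbols $\circ$ and $\ast$, or a regular set $A$, or the \emph{name} of a tester or
of a branch type. His value is in $[1/2,1]$.

The spaces $G$, $\mathcal{Y}$, and $\mathcal{A}$ are closed subsets of countable
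products of finite sets. Writing their points as sequences of digits, we map them
continuously and injectively into any given interval. We fix the values in this
way, so that distinct types of a buyer have distinct values. Thus a type is
nothing more than a value, and we use the two interchangeably.

Given the type of buyer 1, the signal is drawn with probabilities proportional to
the weights in Table \ref{tab:weights}, where
\[
\alpha(v):=\frac{3(v-20)}{v-2},\qquad\beta(v):=\frac{56-v}{v-2}.
\]
This completes the definition of $X^*=(X_1^*,X_2^*)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Type} & $\circ$ & $\ast$ & \textbf{A regular set} & \textbf{Own name}\\
\hline
Base & $1$ & $0$ & $0$ & --\\
\hline
Branch $y$ & $1$ & $1$ & $1/100$; drawn from $\lambda_y$ & $(58-2v)/v$\\
\hline
Tester $(\sigma,\pm)$ & $\alpha(v)$ & $1$ & $2\beta(v)$; equal to $\sigma A_\omega$
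& $3$\\
\hline
\end{tabular}
\caption{Weights of the signals, given a type of buyer 1 with value $v$. In the
last row, $\omega$ is uniform on $[0,1)$.}
\label{tab:weights}
\end{table}

For the value $v$ of any tester we have
\begin{equation}
\alpha(v),\beta(v)>0,\qquad\alpha(v)+\beta(v)=2,\qquad\beta(v)(v-25)\le2,
\label{eq:ab}
\end{equation}
and for a high tester also
\begin{equation}
\alpha(v)\ge3/2,\qquad\beta(v)\ge1/53. \label{eq:high}
\end{equation}

It is convenient to multiply the interim payoffs of each type by the sum of the
weights in his row. We call the results \emph{weighted payoffs}. Define the
\emph{rent} of a type with value $v$ to be $v-2$ times his weight on $\circ$. The
rent is $0$ for the base type, $v-2$ for a branch type, and $3v-60$ for a tester.
If every type's weighted payoff equals his rent, then the expected payoff of
buyer 1 is
\[
D:=\E\left[(X_1^*-2)\one_{X_2^*=\circ}\right]\le53/100.
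\]

\begin{proposition}
\label{p:rev}We have $\Rev(X^*)=\E[X_1^*]-D$, and this revenue is approached by
Borel mechanisms. In any optimal mechanism $q_1(X^*)=1$ almost surely, and the
truthful weighted payoff of almost every type of buyer 1 equals his rent.
\end{proposition}

\begin{proof}
Put $R^*:=\E[X_1^*]-D$. Let $\mu^j$ be the mechanism in which buyer 2 never gets or
pays anything, and buyer 1 gets the good at the price in Table \ref{tab:prices}.
In all other cases the outcome is null. These include reports that are not types,
and signals that name a type other than the reported one. The mechanism is Borel
and satisfies (\ref{eq:ir}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Report} & $\circ$ & $\ast$ & \textbf{Regular set }$A$ &
\textbf{Name of the report}\\
\hline
Base & $2$ & -- & -- & --\\
\hline
Branch $y$ & $v$ & $60-2v$ & $v$, provided $y_j\in A$ & $0$\\
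\hline
Tester & $v$ & $v$ & $v$ & $20$\\
\hline
\end{tabular}
\caption{Prices in $\mu^j$, where $v$ is the value reported by buyer 1.}
\label{tab:prices}
\end{table}

The truthful weighted payoff is $0$ for the base type, $(3v-60)+(58-2v)=v-2$ for a
branch type, and $3(v-20)$ for a tester. In each case it equals the rent. We
check that no false report gives more, noting that a false report gives nothing
when the signal is the buyer's own name.

\begin{itemize}
\item Reporting the base type gives every type exactly his rent. The base type
himself sees only $\circ$, where every price is at least $2$.

\item A branch type with value $v$ who reports another branch, with value $v'$,
gets at most $(v-v')+(v-60+2v')+1/100<v-2$, since $v+v'\le56$. If he reports a
tester, he gets at most $3\cdot(2+1/100)<v-2$.

\item A tester with value $v$ who reports another tester gets at most
$(3+\beta(v))(v-25)\le3(v-25)+2<3v-60$, by (\ref{eq:ab}).

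\item Let a tester $(\sigma,\pm)$ with value $v$ report a branch $y$ with value
$v'$. We have $y_j\in\sigma A_\omega$ if and only if $\omega$ lies in the label of
$\sigma^{-1}y_j$, which has probability $1/2$. He therefore gets
\[
\alpha(v)(v-v')+(v-60+2v')+\beta(v)(v-v')=3v-60.
\]
\end{itemize}

\noindent Thus $\mu^j\in\M(X^*)$, and $R(\mu^j;X^*)=\E[q_1^j(X^*)X_1^*]-D$. Under
truthful reporting the good is unsold only when a branch type $y$ meets a set $A$
with $y_j\notin A$. Since $y$ ends in $A$ almost surely, $q_1^j(X^*)\to1$ almost
surely, and so $R(\mu^j;X^*)\to R^*$.

Conversely, let $\mu\in\M(X^*)$. Put $\theta:=q_1(2,\circ)$, and let $U$ be the
expected payoff of buyer 1. By IR, reporting $2$ gives him at least
$q_1(2,X_2^*)(X_1^*-2)\ge\theta(X_1^*-2)\one_{X_2^*=\circ}$. By Proposition
\ref{p:interim}, the truthful weighted payoff of almost every type is thus at
least $\theta$ times his rent, and $U\ge\theta D$.

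Buyer 2 pays at most $1-q_1(X^*)$, and $X_1^*\ge2$. Therefore
\[
R(\mu;X^*)\le\E[q_1(X^*)X_1^*]-U+\E[1-q_1(X^*)]\le\E[X_1^*]-U-\E[1-q_1(X^*)].
\]
The profile $(2,\circ)$ has probability $99/100$ and $D\le53/100$, and so
$(1-\theta)D\le\frac23\E[1-q_1(X^*)]$. It follows that
\[
R^*-R(\mu;X^*)\ge\tfrac13\E[1-q_1(X^*)]+(U-\theta D).
\]
Both terms on the right are nonnegative, and so $\Rev(X^*)=R^*$. If $\mu$ is
optimal then both vanish. This gives $q_1(X^*)=1$ almost surely, hence $\theta=1$,
and hence the claim on the weighted payoffs.
\end{proof}

\subsection{Optimal Mechanisms and Medial Limits}

Given a mechanism for $X^*$, let $f(y,A):=q_1(y,A)$ be the probability that buyer
1 gets the good when he reports the branch $y$ and buyer 2 reports the regular
set $A$. High testers would like this probability to be large. Low testers, who
may have to overpay, would like it to be small. In an optimal mechanism there is
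no slack on either side.

\begin{proposition}
\label{p:half}Let $\mu$ be optimal for $X^*$. Then $f=1$ holds $\rho$-almost
everywhere. Moreover, for every branch $w$, the function
$(\sigma,\omega)\mapsto f(\sigma w,\sigma A_\omega)$ is
$d\sigma\,d\omega$-measurable, and
\begin{equation}
\int_0^1f(\sigma w,\sigma A_\omega)\,d\omega=\frac12\qquad
\text{for almost every }\sigma\in G. \label{eq:half}
\end{equation}
\end{proposition}

\begin{proof}
By Proposition \ref{p:rev}, $f=1$ holds $\rho$-almost everywhere, and
\begin{equation}
q_1(y,\circ)=q_1(y,\ast)=1 \label{eq:sold}
\end{equation}
for almost every branch $y$. For a signal $z$, put
$u(y,z):=q_1(y,z)v(y)-s_1(y,z)$. By (\ref{eq:ir}), $0\le u(y,z)\le v(y)$. The
weighted payoff of almost every branch type $y$ is $v(y)-2$, and his own name
contributes at most $58-2v(y)$ to it. Hence, for almost every $y$,
\begin{equation}
u(y,\circ)+u(y,\ast)+\frac1{100}\int u(y,A)\,\lambda_y(dA)\ge3v(y)-60.
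\label{eq:owed}
\end{equation}

Consider any deviation in which the testers report branches, such that the report
is uniform conditional on being a low tester, and also conditional on being a high
tester. The reported branch $y$ then satisfies (\ref{eq:sold}) almost surely. At
the signal $z$, a tester $(\sigma,\pm)$ with value $v$ gets
$u(y,z)+q_1(y,z)(v-v(y))$. By Propositions \ref{p:interim} and \ref{p:rev}, his
weighted payoff is almost surely at most $3v-60$. Subtracting $3(v-v(y))$ from
both sides and using $\alpha(v)+\beta(v)=2$, we get, almost surely,
\begin{multline}
\alpha(v)u(y,\circ)+u(y,\ast)+2\beta(v)\int_0^1u(y,\sigma A_\omega)\,d\omega\\
+\beta(v)\,(v-v(y))\left(2\int_0^1f(y,\sigma A_\omega)\,d\omega-1\right)
\le3v(y)-60. \label{eq:test}
\end{multline}
Since $\beta(v)>0$, the distribution of $(y,\sigma A_\omega)$ is absolutely
continuous with respect to that of the reports under the deviation. The
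integrands in (\ref{eq:test}) are therefore jointly measurable. We apply
(\ref{eq:test}) to two deviations.

(i) Let the testers report a uniform branch $Y$ that is independent of $\sigma$,
and consider the high testers. For uniform $\omega$, the set $\sigma A_\omega$ has
distribution $\lambda$ and is independent of $Y$. The event that $Y$ ends in
$\sigma A_\omega$ has probability $1/2$, and conditional on it
$(Y,\sigma A_\omega)$ has distribution $\rho$. Thus $f(Y,\sigma A_\omega)=1$ almost
surely on this event, and
\[
2\,\E[u(Y,\sigma A_\omega)]\ge\int u\,d\rho.
\]
By (T2), the labels along the uniform branch $\sigma^{-1}Y$ almost surely settle on
a set of length $1/2$, and $Y$ ends in $\sigma A_\omega$ exactly when $\omega$ is in
this set. Hence $\int_0^1f(Y,\sigma A_\omega)\,d\omega\ge1/2$ almost surely. As
$v>v(Y)$, the last term on the left of (\ref{eq:test}) is nonnegative. Drop it,
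use (\ref{eq:high}), take expectations, and compare with (\ref{eq:owed}):
\begin{align*}
\frac32\E[u(Y,\circ)]+\E[u(Y,\ast)]+\frac1{53}\int u\,d\rho
&\le\E[3v(Y)-60]\\
&\le\E[u(Y,\circ)]+\E[u(Y,\ast)]+\frac1{100}\int u\,d\rho.
\end{align*}
Since $u\ge0$, we get $\E[u(Y,\circ)]=\int u\,d\rho=0$. Now (\ref{eq:owed}) yields
\begin{equation}
u(y,\ast)\ge3v(y)-60\qquad\text{for almost every }y. \label{eq:star}
\end{equation}

(ii) Fix a branch $w$, and let the tester $(\sigma,\pm)$ report $y=\sigma w$. This
report is uniform, and so it satisfies (\ref{eq:star}) almost surely. Then
(\ref{eq:test}) and $u\ge0$ give
\[
(v-v(\sigma w))\left(2\int_0^1f(\sigma w,\sigma A_\omega)\,d\omega-1\right)\le0
\]
for almost every $\sigma$, both for the high tester $(\sigma,+)$ and for the low
tester $(\sigma,-)$. The first factor is positive for the former and negative for
the latter, and (\ref{eq:half}) follows.
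\end{proof}

\bigskip

The identities (\ref{eq:half}) hold only almost everywhere. Averaging over $G$
removes the exceptional sets, and leaves a function of the trace alone. We write
$\one$ for the all-$1$ sequence.

\begin{proposition}
\label{p:F}If there is an optimal mechanism for $X^*$, then there is a function
$F:\{0,1\}^\N\to[0,1]$ such that:

\begin{enumerate}
\item[(F1)] For all $E_1\in\mathcal{E}_1,E_2\in\mathcal{E}_2,\dots$, the function
$\omega\mapsto F((\one_{\omega\in E_j})_j)$ is Lebesgue measurable on $[0,1)$, and
its integral is $1/2$.

\item[(F2)] $F$ is a finitely additive probability on the subsets of $\N$, and
$F(a)$ is unaffected by changing finitely many coordinates of $a$.
\end{enumerate}

\noindent If the mechanism is Borel, then so is $F$.
\end{proposition}

\begin{proof}
For $a\in\{0,1\}^\N$, take any pair $(y,A)$ with trace $a$, and put
\[
F(a):=\int_Gf(\sigma y,\sigma A)\,d\sigma.
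\]
By Proposition \ref{p:tree}(i), neither the measurability of the integrand nor the
value of the integral depends on the pair chosen.

Given the sets $E_j$, let $w$ be a branch with these labels (see (T1)). The trace
of $(w,A_\omega)$ is $(\one_{\omega\in E_j})_j$. By Proposition \ref{p:half} and
Fubini's theorem, $F$ is defined at this trace for almost every $\omega$, and (F1)
holds. Given $a$, we may choose $E_j=[0,1/2)$ when $a_j=1$ and $E_j=[1/2,1)$
otherwise. The trace is then $a$ for all $\omega<1/2$, and so $F$ is defined at
\emph{every} $a$.

If $a$ is eventually $1$, then $f=1$ holds $\pi_a$-almost everywhere (by
Propositions \ref{p:tree}(iii) and \ref{p:half}), and so $F(a)=1$. Next, let
$a^1,\dots,a^4\in\{0,1\}^\N$ satisfy $a^1+a^2+a^3+a^4=2\cdot\one$. Let
$E_j\in\mathcal{E}_1\subset\mathcal{E}_j$ be the union of the two quarters of
$[0,1)$ whose indices $r$ have $a_j^r=1$. Then (F1) says that
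\[
F(a^1)+F(a^2)+F(a^3)+F(a^4)=2.
\]
The quadruple $(a,a,\one-a,\one-a)$ gives $F(\one-a)=1-F(a)$, and so $F$ vanishes on
finite sets. For disjoint $a$ and $b$, the quadruple $(a,b,\one-a-b,\one)$ then
gives $F(a)+F(b)=F(a+b)$. This proves (F2).

Finally, fix $A^0\in\mathcal{A}$, order the children of each node, and let $y^a$ be
the leftmost branch with $\tau(y^a,A^0)=a$. The map $a\mapsto y^a$ is continuous.
If $f$ is Borel, then so is $F(a)=\int_Gf(\sigma y^a,\sigma A^0)\,d\sigma$.
\end{proof}

\begin{proposition}
\label{p:medial}A function $F:\{0,1\}^\N\to[0,1]$ that satisfies (F1) and (F2)
extends to a medial limit, and is not Borel.
\end{proposition}

\begin{proof}
(i) Call a Borel probability measure $\nu$ on $\{0,1\}^\N$ \emph{balanced} if every
coordinate has mean $1/2$. We claim that $F$ is then $\nu$-measurable, with
$\int F\,d\nu=1/2$.

Split $[0,1)$ successively into half-open intervals $I_{a_1\dots a_j}$ whose lengths
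are the $\nu$-probabilities of the initial segments $(a_1,\dots,a_j)$. Let $B_j$ be
the union of the intervals at stage $j$ that have $a_j=1$. Then $B_j$ has length
$1/2$, and $\phi(\omega):=(\one_{\omega\in B_j})_j$ has distribution $\nu$.

At most $2^j$ of the $4^j$ cells meet both $B_j$ and its complement. At most half of
the cells lie inside $B_j$, and at most half lie outside it. Adding some of the
divided cells to those inside $B_j$, we thus get a set $E_j\in\mathcal{E}_j$ that
differs from $B_j$ on a set of length at most $2^{-j}$. By the Borel--Cantelli
lemma, for almost every $\omega$ the sequences $\phi(\omega)$ and
$(\one_{\omega\in E_j})_j$ differ in finitely many places. By (F2) and (F1),
$F\circ\phi$ is Lebesgue measurable with integral $1/2$.

It remains to see that a set $S$ is $\nu$-measurable whenever $\phi^{-1}(S)$ is
Lebesgue measurable. By Lusin's theorem, $\phi^{-1}(S)$ is approximated from within
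by compact sets $K$ on which $\phi$ is continuous. Each $\phi(K)$ is a compact subset
of $S$ whose $\nu$-measure is at least the length of $K$. The same applies to the
complement of $S$, and so the inner measures of $S$ and of its complement add up to
$1$. This proves the claim.

(ii) For $p\in[0,1]^\N$, let $\nu_p$ be the product measure on $\{0,1\}^\N$ with mean
$p$. If $\nu$ is any Borel probability measure with mean $p$, then
$(\nu+\nu_{\one-p})/2$ is balanced. By (i), $F$ is $\nu$-measurable, and
$\int F\,d\nu=1-\int F\,d\nu_{\one-p}$. This number depends only on $p$, and we denote
it by $L(p)$. Taking $\nu$ to be a point mass shows that $L$ extends $F$.

Let $\eta$ be a Borel probability measure on $[0,1]^\N$. The mixture
$\nu:=\int\nu_p\,\eta(dp)$ has mean $\int p\,\eta(dp)$. By Fubini's theorem,
$L(p)=\int F\,d\nu_p$ is $\eta$-measurable, and
\[
\int L(p)\,\eta(dp)=\int F\,d\nu=L\left(\int p\,\eta(dp)\right).
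\]
This is (L2). In particular $L$ is affine on $[0,1]^\N$. It is nonnegative and
$L(\zero)=0$, and so it extends to a monotone linear functional on all bounded
sequences. This functional equals $1$ at $\one$ and vanishes on finitely supported
sequences, which gives (L1).

(iii) The last claim is a classical category argument. Suppose that $F$ is Borel.
By (F2) and the topological zero--one law (a Borel set that is invariant under
finite changes is meager or comeager; see Theorem 8.47 in \cite{Kec95}), $F$ equals
a constant $c$ on a comeager set. Let $r\in\{2,3\}$, and view a point of
$\{1,\dots,r\}^\N$ as a partition of $\N$ into $r$ parts. The map to each part is
continuous and open, and so the preimage of a comeager set is comeager. There is
thus a partition all of whose parts have $F=c$. Additivity gives both $2c=1$ and
$3c=1$, a contradiction.
\end{proof}

\bigskip

We can now put the pieces together.

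\bigskip

\begin{proof}[Proof of Theorem \ref{th:main}]
Statement (b) is a special case of (a). Propositions \ref{p:F} and \ref{p:medial}
show that (b) implies (c), and Proposition \ref{p:limit} that (c) implies (a). Borel
mechanisms approach $\Rev(X^*)$ by Proposition \ref{p:rev}, and do not attain it by
Propositions \ref{p:F} and \ref{p:medial}.
\end{proof}

\bigskip

\begin{proof}[Proof of Corollary \ref{c:zfc}]
By (S1), statement (c) holds under the Continuum Hypothesis, which is consistent
with ZFC if ZFC is consistent. The restriction of a medial limit to $\{0,1\}^\N$ is
a universally measurable, finitely additive probability that vanishes on
singletons. By (S2), the negation of (c) is therefore consistent as well. Now apply
Theorem \ref{th:main}.
\end{proof}

\appendix

\section{Appendix: Subclasses of Valuations and Mechanisms}

When can one do without a medial limit? Convex combinations provide a limit outside
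a null set of any \emph{one} measure. This suffices if a single measure controls
all the beliefs of a buyer, or if the null outcome is as bad as anything that can
happen to him. These are the two cases of Theorem \ref{th:zfc}.

\begin{proposition}
\label{p:mazur}Let $\mathcal{N}\subset\M_\Gamma(X)$ be a nonempty convex class of
mechanisms, all of them $Q$-measurable for some Borel probability measure $Q$. Then
there are $\mu^j\in\mathcal{N}$ whose revenues tend to the supremum over
$\mathcal{N}$, and a Borel set $C$ with $Q(C)=1$, such that on $C$ the $\mu^j$ are
Borel and converge pointwise.
\end{proposition}

\begin{proof}
Start with any sequence $(q^j,s^j)$ in $\mathcal{N}$ whose revenues tend to the
supremum. The functions $(q^j(x),s^j(x)/(1+\Vert x\Vert))$ are uniformly bounded, and
so a subsequence converges weakly in $L^2(Q)$. By Mazur's lemma, convex combinations
of its tails converge in norm, and a subsequence of these converges $Q$-almost
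everywhere. The combinations are in $\mathcal{N}$, and their revenues have the same
limit, by linearity. Removing countably many Borel null sets gives $C$.
\end{proof}

\subsection{Absolutely Continuous Information}

\begin{proof}[Proof of Theorem \ref{th:zfc}(i)]
Let $P_i$ and $P_{-i}$ be the distributions of $X_i$ and $X_{-i}$, and let $h$ be a
density of $X$ with respect to $P_1\otimes\dots\otimes P_n$. Then
$h/\int h\,dP_i$, taken to be $0$ where the denominator vanishes, is a density of $X$
with respect to $P_i\otimes P_{-i}$. Hence $P(\cdot\mid x_i)$ is absolutely
continuous with respect to $P_{-i}$ for almost every $x_i$.

The measure $P_i\otimes P_{-i}$ is the distribution of the reports when buyer $i$
reports an independent copy of $X_i$. Proposition \ref{p:mazur} therefore applies to
$\mathcal{N}=\M_\Gamma(X)$ and $Q=\frac1n\sum_iP_i\otimes P_{-i}$. Let $T_i$ be the set
of $z$ such that $(z,x_{-i})\in C$ for $P_{-i}$-almost every $x_{-i}$. It is Borel,
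and $P_i(T_i)=1$. Let $\mu$ be the limit of the $\mu^j$ on $C':=C\cap\prod_iT_i$, and
the null outcome elsewhere. Then $\mu$ is Borel and satisfies (\ref{eq:ir}). Since
$X\in C'$ almost surely, (\ref{eq:dom}) and dominated convergence give
$R(\mu;X)=\Rev_\Gamma(X)$.

Let $Z$ be a deviation of buyer $i$. The following holds for almost every value
$(x_i,z)$ of $(X_i,Z)$. If $z\notin T_i$, then $V_i(x_i,z)=0\le V_i(x_i,x_i)$. If
$z\in T_i$, then both $(z,x_{-i})$ and $(x_i,x_{-i})$ lie in $C'$ for
$P(\cdot\mid x_i)$-almost every $x_{-i}$, and so bounded convergence gives
\[
V_i(x_i,z)=\lim_jV_i^j(x_i,z)\le\lim_jV_i^j(x_i,x_i)=V_i(x_i,x_i).
\]
Thus $\mu$ is BIC, by Proposition \ref{p:interim}.
\end{proof}

\subsection{Veto Incentive Compatible Mechanisms}

Formally, a mechanism that satisfies (\ref{eq:ir}) is \emph{veto incentive
compatible} if
\begin{equation}
\E\left[\max\{q_i(Z,X_{-i})\cdot X_i-s_i(Z,X_{-i}),\,0\}\right]\le
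\E\left[q_i(X)\cdot X_i-s_i(X)\right] \label{eq:veto}
\end{equation}
for every buyer $i$ and every deviation $Z$. These mechanisms form a nonempty convex
subset of $\M_\Gamma(X)$.

\bigskip

\begin{proof}[Proof of Theorem \ref{th:zfc}(ii)]
Apply Proposition \ref{p:mazur} to this class, with $Q$ the distribution of $X$. Let
$\mu$ be the limit of the $\mu^j$ on $C$, and the null outcome elsewhere. It is Borel
and satisfies (\ref{eq:ir}). By dominated convergence, the revenue of $\mu^j$ and the
right-hand side of (\ref{eq:veto}) for $\mu^j$ converge to those for $\mu$. The
integrand on the left-hand side for $\mu$ is the limit of those for $\mu^j$ when
$(Z,X_{-i})\in C$, and is $0$ otherwise. In both cases it is at most their lower
limit, and so Fatou's lemma gives (\ref{eq:veto}) for $\mu$.
\end{proof}

\subsection{Incentive Compatibility for Every Type\label{s:variants}}

Our definitions were chosen to admit as many mechanisms as possible, which makes the
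nonexistence result strongest. Theorem \ref{th:main} and Corollary \ref{c:zfc} remain
true if mechanisms are required to be universally measurable. They also remain true
if, in addition, we fix for each buyer a Borel set of types of full probability and a
version of the beliefs, and require $V_i(x_i,z)\le V_i(x_i,x_i)$ for \emph{every} such
type $x_i$ and every report $z$. For buyer 1 in $X^*$ we take the types and beliefs of
Table \ref{tab:weights}.

Indeed, the limit in Proposition \ref{p:limit} preserves $Q$-measurability for each $Q$
separately, and preserves each interim inequality separately. Thus (c) still implies
(a). The mechanisms $\mu^j$ of Proposition \ref{p:rev} meet the stronger requirements,
and so the optimal revenue from $X^*$ is unchanged. A mechanism that is optimal for
$X^*$ in the smaller class is therefore optimal in $\M(X^*)$, and Propositions
\ref{p:F} and \ref{p:medial} apply to it.

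\end{document}
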